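# How Many Pretraining Tasks Does In-Context Learning Need? Optimal Rates under Heavy Tails and Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizian and Hasan (2026) bounded the generalization error of in-context learning (ICL) when tasks follow a heavy-tailed prior and contexts are dependent sequences. We strengthen their theorem and determine the minimax rate in their setting. For $N$ tasks, tail exponent $q$ and failure probability $\delta$, we reduce their rate $\delta^{-1/q}N^{-1/2}$ to $\sqrt{\log(1/\delta)/N}+\delta^{-1/q}N^{-1+1/q}$. Their complexity term is infinite for classes of dimension $p\ge q$, while ours is of order $\sqrt p$. Median-of-means training removes the dependence on $q$ altogether. For classes of bounded complexity, the resulting rate is optimal among all training rules, up to a universal constant. The main step is a sharp concentration inequality for sequences whose dependence is controlled one coordinate at a time. It contains a new term that depends on the dimension of the samples. This term is necessary, so the earlier bound also needs a correction in one range of parameters.

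## 1 Introduction

A model that learns in context is pretrained on finitely many tasks and then used on new ones. The number of pretraining tasks is known to matter (Raventós et al., 2023), and so is the shape of their distribution (Chan et al., 2022).

Azizian and Hasan (2026, Thm. 1) gave a guarantee that covers heavy-tailed priors and non-Markovian contexts together. Suppose that the prior has $q$ moments and that contexts have length $T$. For $\delta<\min\{e^{-2},Ne^{-q}\}$, their bound on the generalization error is

$$
O\left(\frac{L}{\delta^{1/q}\sqrt N}\Big(\sqrt T+AT+BT^{3/2}\Big)\right). \tag{1}
$$

Here $L$ is a Lipschitz constant of the models, $A$ measures the influence of the task, and $B$ measures temporal dependence. Their other regime is logarithmic in $1/\delta$, but it is empty once $N\ge e^{q-2}$. They read (1) as the cost of heavy tails, to be weighed against a benefit in task selection. Since (1) is only an upper bound, a question remains.

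> *What is the optimal rate of generalization in this setting, and how much of it is due to the tails of the prior?*

We make three contributions.

- **A stronger generalization bound.** For the same training procedure, we improve the dependence on $N$, on $\delta$ and on the size of the class (Theorem 1).
- **The minimax rate.** A robust training rule attains a rate that does not involve $q$ (Theorem 2). A lower bound for all training rules matches it simultaneously in every parameter of the data distribution (Theorem 3).
- **The exact cost of dependence.** We determine how much a Lipschitz function of a context can fluctuate (Theorem A.1). The answer is the bracket in (1) plus one new term. That term can be of order $T^{2/3}$, even for scalar samples, when the bracket is of order $\sqrt T$.

## 2 Related Work

**Generalization in ICL.** Li et al. (2023) obtain guarantees through algorithmic stability. Seo and Kim (2026) and Fu et al. (2026) prove minimax rates in the context length for particular task families. The closest work is Azizian and Hasan (2026), from which we take the setting and the dependence coefficients. Table 1 compares the results.

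**Heavy tails.** Bounds with a Gaussian term and a polynomial term go back to Fuk and Nagaev (1971). Li and Liu (2024) and Lei et al. (2026) give versions for functions of independent variables. To apply them to whole contexts, one must know how much a function of a single context fluctuates, which is what we determine. Eshima et al. (2026) prove one-sided exponential bounds for nonnegative losses. Those bounds involve an uncentered moment of the loss, which the present assumptions do not control, and they do not by themselves bound the excess risk. Our median-of-means argument is that of Lugosi and Mendelson (2019).

**Concentration under dependence.** Standard results use couplings of the whole future, or contraction of the transition kernels (Marton, 1996; Djellout et al., 2004; Chazottes et al., 2007; Kontorovich and Raginsky, 2017). Here only the law of each single future sample is controlled. We combine Marton's sequential coupling with the entropy of Lipschitz functions (Kolmogorov and Tikhomirov, 1959), which Dudley (1969) used to study empirical measures. To our knowledge, the resulting inequality and its converse are new.

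| | Class size | Rate in $N,\delta$ | Lower bound |
|---|---|---|---|
| Azizian and Hasan | $\int\mathcal N^{1/q}$ | $\delta^{-1/q}N^{-1/2}$ | none |
| Theorem 1 | $\int\sqrt{\log\mathcal N}$ | $\sqrt{\log(1/\delta)/N}+\delta^{-1/q}N^{-1+1/q}$ | for empirical risk minimization |
| Theorem 2 | $\int\sqrt{\log\mathcal N}$ | $\sqrt{\log(1/\delta)/N}$ | for every training rule |

*Table 1: Comparison of guarantees. $\mathcal N$ is the covering number of the model class.*

## 3 Theoretical framework

We write $|\cdot|$ for the Euclidean norm and $W_1$ for the 1-Wasserstein distance. For functions of several samples, "Lipschitz" refers to the metric $\sum_t|x_t-x'_t|$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.1 In-context learning setting

A task $\theta\in\Theta\subset\mathbb R^d$ is drawn from a prior $\pi$. The context $X=X_{1:T}$ has samples in $\mathbb R^k$ and is generated by kernels $p_t(\cdot\mid x_{1:t-1},\theta)$. For $s<t$, let $p_t(\cdot\mid x_{1:s},\theta)$ be the law of $X_t$ when the kernels are run from the prefix $x_{1:s}$.

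The training set consists of $N$ independent copies $(\theta_i,X^i)$. For a model $f$ in a class $\mathcal F$ and losses $\ell_t\ge0$, define

$$
F_f(x)=\frac1T\sum_{t=1}^T\ell_t\big(f(x_{1:t-1}),x_t\big),\qquad R(f)=\mathbb E F_f(X),\qquad \widehat R(f)=\frac1N\sum_{i=1}^NF_f(X^i).
$$

The generalization error is $\operatorname{gen}(f)=R(f)-\widehat R(f)$, and the excess risk is $\operatorname{exc}(f)=R(f)-\inf_{\mathcal F}R$. Let $\hat f$ minimize $\widehat R$. As usual, we assume that minimizers exist and that suprema over $\mathcal F$ can be taken over a countable subclass.

### 3.2 Generalization error

**Assumption 1 (Moment condition).** There are real numbers $m\ge1$ and $q\ge2$ such that

1. $\mathbb E(1+|\theta|)^2\le m^2$;
2. $\mathbb P(1+|\theta|>my)\le y^{-q}$ for all $y\ge1$.

A finite $q$-th moment suffices, and for $q=2$ the second item follows from the first. A Student prior with $\nu>2$ degrees of freedom allows $q=\nu$, whereas (1) uses $q=\lceil\nu-1\rceil$.

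**Assumption 2 (Dependence structure).** There are $A,B\ge0$ and $\sigma>0$ such that the following hold for all $1\le s<t\le T$ in item 1, all $t\le T$ in items 2 and 3, and all tasks and prefixes.

1. $W_1\big(p_t(\cdot\mid x_{1:s},\theta),\,p_t(\cdot\mid x_{1:s-1},x'_s,\theta)\big)\le B(1+|\theta|)$.
2. $W_1\big(p_t(\cdot\mid\theta),\,p_t(\cdot\mid\theta')\big)\le A|\theta-\theta'|$.
3. If $Z\sim p_t(\cdot\mid x_{1:t-1},\theta)$, then $\mathbb P(|Z-\mathbb EZ|\ge z)\le2e^{-z^2/(2\sigma^2)}$ for all $z\geq 0$.

These three conditions are those of Azizian and Hasan. They enter our bounds through one scale $V$:

$$
V=V_0+T\gamma(Bm),\qquad V_0=\sigma\sqrt T+AmT+BmT^{3/2},
$$

$$
\gamma(b)=\min\Big\{bT,\ \sigma^{\frac k{k+2}}\big(b\sqrt T\big)^{\frac2{k+2}}\Big\}.
$$

The term $V_0$ is the bracket in (1). Since $\gamma(b)$ is at most $bT$ and at most $\max\{\sigma,b\sqrt T\}$, we have $V\le2V_0$ unless

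$$
Am<\sigma\qquad\text{and}\qquad\sigma T^{-3/2}<Bm<\sigma T^{-1/2}. \tag{2}
$$

**Assumption 3 (Model regularity).**

1. Each $\ell_t$ is 1-Lipschitz in each argument. There is $L\ge1/T$ such that, for $f\in\mathcal F$ and $x,x'$ differing only at time $t$,
$$\frac1T\sum_{s=1}^T|f(x_{1:s-1})-f(x'_{1:s-1})|\le L|x_t-x'_t|.$$
2. There is a pseudometric $\operatorname{dist}$ on $\mathcal F$ such that each pair $f,g$ satisfies at least one of the following:
   - (a) $F_f-F_g$ is $\operatorname{dist}(f,g)$-Lipschitz;
   - (b) $H_{f,g}(x)=\frac1T\sum_t|f(x_{1:t-1})-g(x_{1:t-1})|$ is $\operatorname{dist}(f,g)$-Lipschitz, and $\mathbb EH_{f,g}(X)\le V\operatorname{dist}(f,g)$.

The normalization $L\ge1/T$ accounts for the dependence of the loss on its target, and makes every $F_f$ a $2L$-Lipschitz function.

Azizian and Hasan assume that $f-g$ is Lipschitz on average, and their proof uses this in the form (a), with their constant $M_T$ absorbed into our metric. For a nonlinear loss, their hypothesis gives the first half of (b) rather than (a). We therefore allow either form.

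The size of the class is measured by Dudley's integral

$$
J=\int_0^\infty\sqrt{\log\mathcal N(\mathcal F,\operatorname{dist},\varepsilon)}\,d\varepsilon .
$$

**Theorem 1 (Generalization).** *Under Assumptions 1–3, for every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}|\operatorname{gen}(f)|\le CV\left(\frac{J+L\sqrt{\log(1/\delta)}}{\sqrt N}+\frac{q^{3/2}L}{\delta^{1/q}N^{1-1/q}}\right).
$$

*On the same event, $\operatorname{exc}(\hat f)$ is at most twice the right-hand side.*

This improves on (1) in two ways. First, $\delta^{-1/q}$ now multiplies $N^{-1+1/q}$. For fixed $q>2$, the bound is therefore sub-Gaussian for all $\delta\ge N^{1-q/2}$, a range that widens as $N$ grows. For a Student prior with $\nu=5$ and $\delta=1/N$, the rate improves from $N^{-1/4}$ to $\sqrt{\log N/N}$.

Second, covering numbers enter logarithmically. Suppose that $\mathcal F$ is a $p$-dimensional ball of radius $L$ for $\operatorname{dist}$. Then $J\le CL\sqrt p$. The integral $\int\mathcal N^{1/q}$ hidden in (1) diverges as soon as $p\ge q$.

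The remaining dependence on $q$ comes from averaging the losses, and it can be removed. Form $\kappa=\lceil8\log(1/\delta)\rceil$ disjoint blocks of $\lfloor N/\kappa\rfloor$ tasks. Let $\widetilde R(f)$ be a median of the $\kappa$ block averages of $F_f(X^i)$, and let $\tilde f$ minimize $\widetilde R$.

**Theorem 2 (Robust training).** *Under Assumptions 1(1), 2 and 3, for every $\delta\in[e^{-N/8},1/2]$, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}|R(f)-\widetilde R(f)|+\operatorname{exc}(\tilde f)\le CV\,\frac{J+L\sqrt{\log(1/\delta)}}{\sqrt N}.
$$

> **Takeaway #1:** At a fixed second moment, the tail exponent affects the guarantee for ordinary training, but not the guarantee for robust training.

### 3.3 Lower bounds

Fix any $k,N\ge1$, $T\ge5$, $\sigma>0$, $A,B\ge0$, $m,q\ge2$ and $L\ge1/T$. Call an instance *admissible* if it satisfies Assumptions 1–3 with these parameters, and its class consists of two models with $J\le2L$.

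**Theorem 3 (Optimality).** *Let $0<\delta\le1/32$.*

1. *If $\delta\ge e^{-N}$, there are two admissible instances, with the same models and losses, such that every training rule with values in $\mathcal F$ satisfies*
$$\operatorname{exc}\ge cLV\sqrt{\log(1/\delta)/N}$$
*with probability greater than $\delta$ on one of them. The rule may observe the tasks $\theta_i$. For $\hat f$, the same lower bound holds for $\operatorname{gen}(\hat f)$.*
2. *Let $\tau=\delta^{-1/q}N^{-1+1/q}$. On some admissible instance, with probability greater than $\delta$,*
$$\operatorname{gen}(\hat f)\ge cLAmT\,\tau\qquad\text{and}\qquad\operatorname{exc}(\hat f)\ge cLAmT\min\{\tau,1\}.$$

By Theorems 2 and 3, for $e^{-N/8}\le\delta\le1/32$, the minimax excess risk over classes with $J\le2L$ is

$$
\asymp\ L\Big(\sigma\sqrt T+AmT+BmT^{3/2}+T\gamma(Bm)\Big)\sqrt{\frac{\log(1/\delta)}N},
$$

with universal constants. For such classes and such $\delta$, Theorem 1 is optimal up to a factor depending only on $q$ whenever $\delta\ge N^{1-q/2}$ or $AmT\ge cV$.

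**The new term cannot be dropped.** Take $\sigma=L=1$, $m=2$, $A=B=1/T$ and $\delta=1/32$, and fix $N\ge4$. The bound (1) is $O(\sqrt T)$. Theorem 3 gives a generalization error of order at least $T^{(k+1)/(k+2)}\ge T^{2/3}$. Thus (1) does not hold as stated throughout the range (2).

The difficulty lies in Lemma D.1 of Azizian and Hasan. It couples each future sample separately, and these couplings need not come from one coupling of the whole future. If such a coupling is assumed, their dependence on $T$ is valid, together with all our improvements.

**Proposition 1.** *Replace items 1 and 2 of Assumption 2 by the corresponding bounds for the joint laws of $X_{s+1:T}$ and of $X_{1:T}$, in the sum metric, with right-hand sides multiplied by $T$. Then Theorems 1 and 2 hold with $V_0$ in place of $V$, including in Assumption 3.*

> **Takeaway #2:** A sample can affect the joint law of the future without affecting the law of any single future sample. The worst-case cost of this effect is the term $T\gamma(Bm)$.

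## 4 Discussion

**Consequences for the trade-off.** At a fixed second moment, the minimax rate is the same for bounded priors and for priors with no higher moment. Indeed, the priors in Theorem 3(1) are bounded. In this worst-case sense, the generalization cost of heavy tails comes from the training rule.

**Limitations.** Our lower bounds use two models, so they do not establish optimality in $J$. They are worst-case constructions, and particular architectures or task families may behave better. We do not study the computation of $\tilde f$, and we do not change the task-selection theorem of Azizian and Hasan.

## 5 Conclusion

Under coordinatewise Wasserstein dependence, the difficulty of pretraining is governed by the scale $V$. Robust training attains the optimal rate with only two moments. Ordinary training pays one additional term, which is of lower order in $N$ when $q>2$. Sharp rates for specific transformer classes in this setting are left for future work.

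## Appendix A. Concentration for one context

### A.1 Preliminary lemmas

Let $\|Z\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{|Z|^2/s^2}\le2\}$. We use the following standard facts (Vershynin, 2018, Ch. 2 and 8; Pinelis, 1994, Thm. 3.5).

- **(F1)** This norm dominates the $L^2$ norm, and $\mathbb P(|Z|>z)\le2\exp(-z^2/\|Z\|_{\psi_2}^2)$. Conversely, a tail bound $2e^{-z^2/s^2}$ gives $\|Z\|_{\psi_2}\le Cs$. Centering increases the norm by at most a universal factor.
- **(F2)** If real martingale differences have conditional $\psi_2$ norms at most deterministic numbers $s_i$, their sum has norm at most $C(\sum s_i^2)^{1/2}$. This follows by iterating the conditional moment generating function bound.
- **(F3)** $\|\max_{i\le n}|Z_i|\|_{\psi_2}\le C\sqrt{\log(2n)}\max_i\|Z_i\|_{\psi_2}$.
- **(F4)** A sum of $n$ Euclidean martingale differences of norm at most $b$ has $\psi_2$ norm at most $Cb\sqrt n$, in any dimension.
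- **(F5)** If a centered process satisfies $\|Z_f-Z_g\|_{\psi_2}\le s\operatorname{dist}(f,g)$, then $\mathbb E\sup_f|Z_f-Z_{f_0}|\le CsJ$.

We also need a weighted form of the Kolmogorov–Tikhomirov estimate.

**Lemma A.1.** *Let $\mathcal G$ be the set of 1-Lipschitz functions on $\mathbb R^k$ vanishing at $0$. For $\eta\in(0,1]$, there is $\mathcal G_\eta\subset\mathcal G$ with $\log|\mathcal G_\eta|\le2\eta^{-k}$ such that each $g\in\mathcal G$ has some $\tilde g\in\mathcal G_\eta$ with*

$$|g(x)-\tilde g(x)|\le27\eta(1+|x|)^2\qquad\text{for all }x.$$

*Proof.* For $\eta>1/3$, take $\{0\}$. Otherwise, define on the unit ball

$$u_g(y)=(1-|y|)^2g\big(y/(1-|y|)\big),$$

extended continuously by zero on the sphere. The map $y\mapsto y/(1-|y|)$ has derivative of norm $(1-|y|)^{-2}$, and $|g(x)|\le|x|$. By the product rule, $u_g$ is 3-Lipschitz.

Take a maximal $3\eta$-separated subset of the closed ball that contains $0$. By volume, it has at most $(1+2/(3\eta))^k\le\eta^{-k}$ points. Join points at distance at most $6\eta$. This graph is connected, because the closed $3\eta$-balls around the points cover a connected set.

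The integer $\lfloor u_g/(9\eta)\rfloor$ is zero at $0$ and changes by at most 2 along an edge. Following a spanning tree shows that it has at most $5^{\eta^{-k}}$ possible patterns on the net. Choose one $g$ for each pattern that occurs.

Two functions $u_g$ with the same pattern differ by at most $9\eta$ on the net, hence by at most $27\eta$ everywhere. Conclude with the identity $g(x)=(1+|x|)^2u_g(x/(1+|x|))$. ∎

### A.2 Distance to the marginals

Fix $\theta$, and take all probabilities in this subsection conditionally on it. Put

$$b=B(1+|\theta|),\quad\beta=b\sqrt T,\quad\mu_t=p_t(\cdot\mid\theta),\quad\nu_t=p_t(\cdot\mid X_{1:t-1},\theta).$$

A bar denotes the mean of a measure, and $\mu(g)=\int g\,d\mu$.

**Lemma A.2.** *Under Assumption 2, for every $t\le T$,*

$$\|X_t-\bar\mu_t\|_{\psi_2}\le C(\sigma+\beta)\qquad\text{and}\qquad\|W_1(\nu_t,\mu_t)\|_{\psi_2}\le C(\beta+\gamma(b)).$$

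*Proof.* Let $\nu_{t,s}=p_t(\cdot\mid X_{1:s},\theta)$ for $0\le s<t$. This is a martingale of measures from $\mu_t$ to $\nu_t$. The measure $\nu_{t,s-1}$ is a mixture over $x'$ of the measures $p_t(\cdot\mid X_{1:s-1},x',\theta)$. By convexity of $W_1$ and Assumption 2(1),

$$W_1(\nu_{t,s},\nu_{t,s-1})\le b.$$

In particular, all these measures have finite first moments, and $W:=W_1(\nu_t,\mu_t)\le bT$.

For $g\in\mathcal G$, the martingales $\nu_{t,s}(g)$ and $\bar\nu_{t,s}$ have increments of norm at most $b$. With $\Delta=|\bar\nu_t-\bar\mu_t|$, (F4) gives

$$\|\nu_t(g)-\mu_t(g)\|_{\psi_2}\le C\beta,\qquad\|\Delta\|_{\psi_2}\le C\beta. \tag{A.1}$$

Together with Assumption 2(3), this proves the first claim. Comparing each measure with the point mass at its mean then gives

$$W\le\Delta+C(\sigma+\beta). \tag{A.2}$$

This proves the second claim if $\beta\ge\sigma$. The case $\beta=0$ is immediate.

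Suppose now that $0<\beta<\sigma$. Translate and rescale so that $\bar\mu_t=0$ and $\sigma=1$. On $\{\Delta>1\}$, (A.2) gives $W\le C\Delta$. On $\{\Delta\le1\}$, both $\mu_t$ and $\nu_t$ integrate $(1+|x|)^2$ to at most $C$, so we can apply Kantorovich duality and Lemma A.1. In both cases,

$$W\le\max_{g\in\mathcal G_\eta}|\nu_t(g)-\mu_t(g)|+C\eta+C\Delta.$$

By (A.1) and (F3), $\|W\|_{\psi_2}\le C(\beta\eta^{-k/2}+\eta)$. Choose $\eta=\beta^{2/(k+2)}$ and undo the scaling to obtain

$$\|W\|_{\psi_2}\le C\sigma^{k/(k+2)}\beta^{2/(k+2)}.$$

Since also $W\le bT$, we have $\|W\|_{\psi_2}\le C\gamma(b)$. ∎

### A.3 Concentration of Lipschitz functions

Let $\rho=\rho(\theta)=\max\{1,(1+|\theta|)/m\}$. Assumption 1(1) gives $\mathbb E\rho^2\le2$. Assumption 1(2) gives $\mathbb P(\rho>y)\le y^{-q}$ for all $y>0$.

**Theorem A.1.** *Under Assumptions 1(1) and 2, every 1-Lipschitz function $F$ satisfies*

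$$\|F(X)-\mathbb EF(X)\|_{\psi_2\mid\theta}\le CV\rho(\theta).$$

*The norm is conditional on $\theta$, while $\mathbb EF(X)$ is the unconditional mean.*

*Proof.* **Step 1: coupling with an independent sequence.** Fix $\theta$. Given the past of $(X,Y)$, draw $(X_t,Y_t)$ from an optimal coupling of $\nu_t$ and $\mu_t$. This coupling can be chosen measurably (Villani, 2009, Cor. 5.22). Then $X$ has its prescribed law, and $Y\sim\mu_1\otimes\dots\otimes\mu_T$.

The variables $|X_t-Y_t|-W_1(\nu_t,\mu_t)$ are martingale differences. Moreover,

$$\big||X_t-Y_t|-|\bar\nu_t-\bar\mu_t|\big|\le|X_t-\bar\nu_t|+|Y_t-\bar\mu_t|,$$

and $\bar\nu_t$ is determined by the past. By Assumption 2(3), Lemma A.2 and centering, these differences have conditional $\psi_2$ norm at most $C(\sigma+\beta)$. Apply (F2) to their sum, and the triangle inequality to $\sum_tW_1(\nu_t,\mu_t)$. This gives

$$\Big\|\sum_t|X_t-Y_t|\Big\|_{\psi_2\mid\theta}\le C\sqrt T(\sigma+\beta)+CT(\beta+\gamma(b)).$$

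**Step 2: fluctuations for a fixed task.** Let $g(\theta)=\mathbb E[F(Y)\mid\theta]$. By independence, the $t$-th Doob increment of $F(Y)$ is, given $Y_{1:t-1}$, a centered 1-Lipschitz function of $Y_t$. Hence $\|F(Y)-g(\theta)\|_{\psi_2\mid\theta}\le C\sqrt T(\sigma+\beta)$. Since $|F(X)-F(Y)|\le\sum_t|X_t-Y_t|$,

$$\|F(X)-g(\theta)\|_{\psi_2\mid\theta}\le C\big(\sigma\sqrt T+bT^{3/2}+T\gamma(b)\big)\le CV\rho. \tag{A.3}$$

The last step uses $b\le\rho Bm$ and $\gamma(\rho Bm)\le\rho\gamma(Bm)$.

**Step 3: averaging over tasks.** Product measures can be coupled coordinate by coordinate. Thus Assumption 2(2) makes $g$ an $AT$-Lipschitz function, and

$$|g(\theta)-\mathbb Eg|\le AT(|\theta|+m)\le2V\rho.$$

Integrating (A.3) gives $|\mathbb EF(X)-\mathbb Eg|\le CV$. Adding these two bounds to (A.3) proves the theorem. ∎

## Appendix B. Generalization bounds

Write $\bar F_f=F_f-R(f)$, $\rho_i=\rho(\theta_i)$ and $u=\log(1/\delta)$. Let $\epsilon_i$ be independent fair signs, independent of the data. We use the standard symmetrization, contraction and bounded-differences inequalities (Boucheron et al., 2013, Ch. 6 and 11).

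### B.1 Technical lemmas

**Lemma B.1.** *Under Assumptions 1(1), 2 and 3, for every $I\subset\{1,\dots,N\}$,*

$$\mathbb E\sup_f\Big|\sum_{i\in I}\bar F_f(X^i)\Big|\le CV(J+L)\sqrt{|I|}.$$

*Proof.* We first show that

$$\|(\bar F_f-\bar F_g)(X^i)\|_{\psi_2\mid\theta_i}\le CV\rho_i\operatorname{dist}(f,g).$$

Under (a), this is Theorem A.1. Under (b), write $H=H_{f,g}$. Then $|F_f-F_g|\le H$, so $|\bar F_f-\bar F_g|\le|H-\mathbb EH|+2\mathbb EH$. Apply Theorem A.1 to $H$.

Condition on the tasks, and set $S_f=\sum_{i\in I}\epsilon_i\bar F_f(X^i)$ and $Q=(\sum_{i\in I}\rho_i^2)^{1/2}$. The summands are independent and centered. By (F2) and Theorem A.1,

$$\|S_f-S_g\|_{\psi_2}\le CVQ\operatorname{dist}(f,g),\qquad\|S_{f_0}\|_{\psi_2}\le CVQL$$

for any fixed $f_0$. By (F5), the conditional mean of $\sup_f|S_f|$ is at most $CVQ(J+L)$. Now use $\mathbb EQ\le\sqrt{2|I|}$ and symmetrization. ∎

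The next lemma is the Fuk–Nagaev truncation argument, written for martingales under a tail bound.

**Lemma B.2.** *Let $D_1,\dots,D_N$ be martingale differences, and let $v,a>0$. Suppose that, given the past, $\mathbb ED_i^2\le v^2$ and $\mathbb P(D_i>z)\le(a/z)^q$ for all $z>0$. If $u\ge1$, then with probability at least $1-2\delta$,*

$$\sum_iD_i\le3v\sqrt{Nu}+3(q+1)a(N/\delta)^{1/q}.$$

*Proof.* Set

$$w=a(N/\delta)^{1/q},\qquad D_i'=D_i\mathbf 1\{D_i\le w\},\qquad\lambda=\min\Big\{\frac{\sqrt{u/N}}v,\ \frac u{(q+1)w}\Big\}.$$

With probability at least $1-\delta$, no term is truncated. The conditional mean of $D_i'$ is nonpositive. Also $e^z\le1+z+z^2$ for $z\le1$, and $1+z+z^2>0$ for all $z$. Therefore, given the past,

$$\mathbb Ee^{\lambda D'_i}\le1+\lambda^2v^2+e^{\lambda w}\,\mathbb P(D_i>1/\lambda)\le1+\frac uN+e^{\lambda w}(\lambda w)^q\frac\delta N.$$

Since $e^{\lambda w}(\lambda w)^q\le e^{(q+1)\lambda w}\le1/\delta$, iteration gives $\mathbb E\exp(\lambda\sum_iD'_i)\le e^{u+1}$. By Markov's inequality, $\sum_iD_i'\le(2u+1)/\lambda\le3u/\lambda$ with probability at least $1-\delta$. ∎

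### B.2 Proof of Theorem 1

The variable $Z=\sup_f|\sum_i\bar F_f(X^i)|$ is a $2L$-Lipschitz function of the data. Let $D_i$ be its Doob increments when the pairs $(\theta_i,X^i)$ are revealed in order. The pairs are independent, so given the past, $D_i$ is a centered $2L$-Lipschitz function of $X^i$.

By Theorem A.1, given the past and $\theta_i$, the $\psi_2$ norm of $D_i$ is at most $s\rho_i$, where $s=CLV$. Its variance given the past is therefore at most $2s^2$. Let $E$ be an independent standard exponential variable. Given the past,

$$\mathbb P(D_i>z)\le2\,\mathbb Ee^{-z^2/(s\rho)^2}=2\,\mathbb P\big(s\rho\sqrt E>z\big)\le2(s/z)^q\,\mathbb EE^{q/2}\le(s\sqrt q/z)^q.$$

The last step uses $\mathbb EE^{q/2}\le(q/2)^{q/2}$ and $q\ge2$. Lemma B.2, applied with $\delta/2$, gives

$$Z\le\mathbb EZ+CLV\big(\sqrt{Nu}+q^{3/2}(N/\delta)^{1/q}\big)$$

with probability at least $1-\delta$. Bound $\mathbb EZ$ by Lemma B.1 and divide by $N$. Finally, $\operatorname{exc}(\hat f)\le2\sup_f|\operatorname{gen}(f)|$. ∎

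### B.3 Proof of Theorem 2

We have $\kappa\le\min\{N,10u\}$, and the block size $n_0$ is at least $N/(2\kappa)$. Let $Z_j(f)$ be the average of $\bar F_f(X^i)$ over block $j$. For $a>0$, define

$$\chi(z)=\min\{1,(|z|/a-1)_+\},\qquad S=\sup_f\frac1\kappa\sum_{j=1}^\kappa\chi(Z_j(f)).$$

The function $\chi$ is $1/a$-Lipschitz, and $\mathbf 1\{|z|\ge2a\}\le\chi(z)\le\mathbf 1\{|z|>a\}$. By symmetrization and contraction,

$$\mathbb ES\le\sup_f\mathbb P(|Z_1(f)|>a)+\frac2{\kappa a}\mathbb E\sup_f\sum_j\epsilon_jZ_j(f)\le\frac{CL^2V^2u}{Na^2}+\frac{CV(J+L)}{a\sqrt N}.$$

For the first term we used Chebyshev's inequality and $\operatorname{Var}F_f(X)\le CL^2V^2$, which follows from Theorem A.1. For the second, we fixed the signs and applied Lemma B.1 to the positive blocks and to the negative blocks.

Take $a=C'V(J+L\sqrt u)/\sqrt N$, with $C'$ large enough that $\mathbb ES<1/4$. Changing one block changes $S$ by at most $1/\kappa$. Hence, with probability at least $1-\delta$,

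$$S\le\mathbb ES+\sqrt{u/(2\kappa)}<1/2.$$

On this event, for every $f$, more than half of the blocks satisfy $|Z_j(f)|<2a$. Thus $\sup_f|R-\widetilde R|\le2a$ and $\operatorname{exc}(\tilde f)\le4a$. ∎

### B.4 Proof of Proposition 1

The proofs above use Assumption 2 only through Theorem A.1, so it suffices to prove that theorem with $V_0$.

Let $F$ be 1-Lipschitz and $b=B(1+|\theta|)$. Under the joint assumption, replacing $x_s$ by $x'_s$ changes $\mathbb E[F(X)\mid x_{1:s},\theta]$ by at most $|x_s-x'_s|+Tb$. The Doob increments of $F(X)$ given $\theta$ thus have conditional $\psi_2$ norm at most $C(\sigma+Tb)$.

By (F2), the function $g(\theta)=\mathbb E[F(X)\mid\theta]$ satisfies $\|F(X)-g(\theta)\|_{\psi_2\mid\theta}\le CV_0\rho$. It is $AT$-Lipschitz by the joint assumption, so Step 3 applies with $V_0$. ∎

## Appendix C. Lower bounds

Let $\mathbf e\in\mathbb R^k$ be a unit vector, $b=Bm$, and $n=\lfloor(T-2)/3\rfloor\ge T/8$. Write $[z]_K$ for the projection of $z$ onto $[-K,K]$.

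Samples that are not specified equal zero, and in particular $X_T=0$. A sign $\xi$ is *stored* as the sample $\sigma\xi\mathbf e/2$. Later kernels read it as the sign of $\langle x_s,\mathbf e\rangle$, with $\operatorname{sign}0=1$, so they are defined on all prefixes. Every one-step law below is supported on a set of diameter at most $\sigma$. This implies Assumption 2(3), because $2e^{-1/2}>1$.

### C.1 Reduction to testing

Suppose that $X$ has finite support, and let $G(x_{1:T-1})$ be 1-Lipschitz. Let $K_0$ be the maximum of $|G|$ on the support. Take $\ell_T(y,x)=|y-x|$ and $\ell_t=0$ for $t<T$. Define

$$f_\pm(x_{1:T-1})=LT\big(K_0\pm[G(x_{1:T-1})]_{K_0}\big)\mathbf e,$$

with $f_\pm=0$ on shorter prefixes. Assumption 3 holds in the form (a), with $\operatorname{dist}(f_+,f_-)=2L$, so $J\le2L$. On the support,

$$F_{f_\pm}=L(K_0\pm G). \tag{C.1}$$

**Lemma C.1.** *For $h\in(0,1/4]$, there are laws $P_\pm$ of $(\theta,X)$ with a common finite support, satisfying Assumptions 1 and 2, and a 1-Lipschitz function $G$, such that*

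$$\mathrm{KL}(P_+\|P_-)\le4h^2,\qquad\mathbb E_\pm G=\pm\Lambda,\qquad\Lambda\ge chV.$$

### C.2 Proof of Lemma C.1

We give one construction for each of the four terms of $V$, and use the one for the largest term. In Constructions 1, 3 and 4, the task is the constant $\theta=m-1$.

For $0<a\le1/2$, two signs with means $a$ and $-a$ have divergence $a\log\frac{1+a}{1-a}\le4a^2$. In each construction, $P_+$ and $P_-$ differ only through one sign of mean $\pm h$, or through $n$ independent signs of mean $\pm h/\sqrt n$. The divergence bound follows by data processing.

**Construction 1: noise.** Store independent signs $\xi_1,\dots,\xi_n$ of mean $\pm h/\sqrt n$. With $G=\sum_{t\le n}\langle x_t,\mathbf e\rangle$, we get $\Lambda=h\sigma\sqrt n/2$.

**Construction 2: task influence.** Let $\theta=(m-1)\zeta$, where $\zeta$ is a sign of mean $\pm h$. Set $X_t=A\theta\mathbf e$ for $t\le n$. The same $G$ gives $\Lambda=hA(m-1)n$.

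**Construction 3: accumulated influence.** Start as in Construction 1, and set $X_t=\frac b2(\sum_i\xi_i)\mathbf e$ for $n<t\le2n$. Changing one stored sign translates each later conditional law by at most $b$. With $G=\sum_{n<t\le2n}\langle x_t,\mathbf e\rangle$, we get $\Lambda=hbn^{3/2}/2$.

**Construction 4: influence through correlations.** Let $\beta=b\sqrt T$. If $\beta\ge\sigma$, then $T\gamma(b)\le bT^{3/2}$ and Construction 3 suffices. So assume $0<\beta<\sigma$.

*Parameters.* Set

$$M_0=(\sigma/\beta)^{\frac{2k}{k+2}},\quad M=\min\{n,\lceil M_0\rceil\},\quad l=\lfloor n/M\rfloor,\quad\varepsilon=\min\Big\{\frac{\sigma M^{-1/k}}{16},\ \frac{bM\sqrt l}2\Big\}.$$

Then $Ml\ge n/2\ge T/16$. Since $M\le2M_0$, we have $\sigma M^{-1/k}\ge\gamma(b)/2$. Also $bM\sqrt l\ge\beta\sqrt M/4$. This is at least $bT/12$ if $M=n$, and at least $\gamma(b)/4$ if $M\ge M_0$. Hence

$$\varepsilon\ge\gamma(b)/32. \tag{C.2}$$

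By volume, a maximal $4\varepsilon$-separated subset of a ball of radius $\sigma/4$ has at least $(\sigma/(16\varepsilon))^k\ge M$ points. Choose $z_1,\dots,z_M$ among them. The $2M$ points $z_j^\pm=z_j\pm\varepsilon\mathbf e$ are $2\varepsilon$-separated and form a set of diameter at most $\sigma$.

For $a\in[-1,1]^M$, consider the paired perturbations of the uniform law familiar from distribution testing (Paninski, 2008):

$$Q_a=\frac1M\sum_{j=1}^M\Big(\frac{1+a_j}2\delta_{z_j^+}+\frac{1-a_j}2\delta_{z_j^-}\Big).$$

The map $a\mapsto Q_a$ is affine. Moving mass within pairs gives

$$W_1(Q_a,Q_{a'})\le\frac\varepsilon M\sum_j|a_j-a'_j|. \tag{C.3}$$

*The sequence.* Generate $1+3Ml\le T-1$ samples as follows.

1. Store a sign $\zeta$ of mean $\pm h$.
2. Store independent fair signs $\xi_{j,i}$ for $j\le M$ and $i\le l$. Put $a_j=[l^{-1/2}\sum_i\xi_{j,i}]_1$.
3. Draw a first block of $Ml$ samples independently from $Q_a$.
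4. Draw a second block of $Ml$ samples independently from $Q_{\zeta a}$.

*Verification of Assumption 2(1).* The stored signs are independent, so only the laws of the block samples need checking.

- Given $x_1$ alone, each block sample has law $Q_0$, because $\mathbb Ea=0$. Changing $x_1$ has no effect.
- Given a prefix ending at some $\xi_{j,i}$, each block sample has law $Q_{\bar a}$ or $Q_{\zeta\bar a}$, where $\bar a$ is the conditional mean of $a$. Changing that last sign changes only $\bar a_j$, by at most $2/\sqrt l$. By (C.3), the law moves by at most $2\varepsilon/(M\sqrt l)\le b$.
- Given a prefix ending inside a block, $\zeta$ and $a$ are already determined. Changing the last sample has no effect.

*The statistic.* Let

$$\varphi_j(y)=(\varepsilon-|y-z_j^+|)_+-(\varepsilon-|y-z_j^-|)_+.$$

Let $U_j$ and $U'_j$ be the sums of $\varphi_j(x_t)$ over the first and second blocks. With $K=2l\varepsilon$, define

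$$G=\frac1{2K}\sum_{j=1}^M[U_j]_K\,[U'_j]_K.$$

The $2M$ bumps are 1-Lipschitz and are positive on disjoint sets. Thus $\sum_j|\varphi_j(y)-\varphi_j(y')|\le2|y-y'|$, and $G$ is 1-Lipschitz.

*Its mean.* Under $Q_a$, the variable $\varphi_j$ equals $\pm\varepsilon$ with probabilities $(1\pm a_j)/(2M)$ and is zero otherwise. Hence $\mathbb E([U_j]_K\mid a)=\Psi(a_j)$ for an odd function $\Psi$. Moreover,

$$\mathbb E(U_j\mid a)=l\varepsilon a_j,\qquad\mathbb E(U_j^2\mid a)\le(l+l^2)\varepsilon^2\le2l^2\varepsilon^2.$$

Since $|z-[z]_K|\le z^2/(4K)$, we obtain $|\Psi(a_j)-l\varepsilon a_j|\le l\varepsilon/4$.

The sum $\sum_i\xi_{j,i}$ has second moment $l$ and fourth moment at most $3l^2$. By the Paley–Zygmund inequality, $\mathbb P(|a_j|\ge1/2)\ge3/16$. It follows that $\mathbb E\Psi(a_j)^2\ge\frac3{16}(l\varepsilon/4)^2$.

The two blocks are independent given $(\zeta,a)$, and $\zeta$ is independent of $a$. Therefore $\mathbb E_\pm G=\pm\Lambda$, where

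$$\Lambda=\frac h{2K}\sum_j\mathbb E\Psi(a_j)^2\ge\frac{3hMl\varepsilon}{1024}\ge chT\gamma(b).$$

The last step uses (C.2) and $Ml\ge T/16$. ∎

### C.3 Proof of Theorem 3

**Part 1.** Apply Lemma C.1 with $h=\frac14\sqrt{\log(1/\delta)/N}$, and use the models of §C.1. By (C.1), the better model is $f_-$ under $P_+$ and $f_+$ under $P_-$. The other model has excess risk $2L\Lambda$.

The Bretagnolle–Huber inequality states that the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Ch. 2). Hence, under one of the two laws, the training rule picks the worse model with probability at least

$$\tfrac14e^{-4Nh^2}=\tfrac14\delta^{1/4}>\delta.$$

This proves the bound on the excess risk. By (C.1), we always have $\widehat R(\hat f)\le LK_0$. When $\hat f$ is the worse model, $R(\hat f)=LK_0+L\Lambda$, so $\operatorname{gen}(\hat f)\ge L\Lambda$.

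**Part 2.** We may assume $A>0$. Set

$$\alpha=\frac{2\delta}N,\qquad r=\frac m4\alpha^{-1/q},\qquad s=\min\Big\{\frac r{2N},\frac m4\Big\}.$$

Let $\theta=r$ with probability $\alpha$, and $\theta=-s$ otherwise. Then $\|1+|\theta|\|_{L^q}\le1+m/2\le m$, so Assumption 1 holds. Use the kernels and the statistic of Construction 2, so that $G=An\theta$, and the models of §C.1.

Since $\alpha\le1/(16N)$, we have both $\alpha r\le r/(16N)$ and $\alpha r\le\frac m4\sqrt\alpha\le m/16$. Thus $\alpha r\le s/4$, and $\mathbb E\theta\le-s/2$.

With probability at least $1-e^{-2\delta}>\delta$, some training task equals $r$. The average task is then at least $(r-Ns)/N\ge r/(2N)>0$, so $\hat f=f_-$. By (C.1),

$$\operatorname{gen}(\hat f)\ge\frac{LAnr}{2N},\qquad\operatorname{exc}(\hat f)=2LAn|\mathbb E\theta|\ge LAns.$$

Since $r/N=2^{-1/q}m\tau/4$ and $n\ge T/8$, both claims follow. ∎

**Remark C.1 (Densities).** The counterexample to (1) does not rely on discreteness. The kernels of Construction 4 ignore $\theta$, so with $b=B$ they can be paired with any prior. To obtain densities for the samples, add to each one independent uniform noise on a sufficiently small ball. This preserves the stored signs and does not increase the Wasserstein distances or the divergence. Assumption 2(3) then holds with $2\sigma$, and the losses change by an arbitrarily small amount.
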